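# How Small Can a Seed Be? A Sharp Storage Threshold for Seeded Multiway Clustering

Claude

*Autonomous unpublished manuscript*

Seeded clustering summarizes a large tensor by a few stored labels, and then classifies any node by reading a few entries. We ask whether some other summary could be shorter. For every fixed core in the Gaussian tensor block model, we determine the number of bits that a two-step procedure must store, including the leading constant. The trade-off between storage and reading is all-or-nothing. Just above the threshold, a node is classified with the smallest possible order of reads. Just below it, no summary improves the order of reads over storing a constant number of bits. Whenever the threshold is positive, correctly labelled seeds miss it, and groups of nodes with deliberately mixed membership reach it. For cores without lower-order effects, we also prove a product lower bound against fully adaptive procedures. It is nearly tight both with a seed and without one.

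## 1. Introduction

The tensor block model (TBM, [1]) describes an order-$K$ array whose mean depends only on the communities of its indices. Full-data algorithms [2] read all $n^K$ entries. The LS-TBM framework of Hu [3] instead clusters a small sub-tensor, keeps the resulting labels as a *seed*, and classifies every other node from its connections to the seed.

The second step is a data structure. With $m$ seed nodes per mode, it stores $\mathcal O(m)$ bits and answers a membership query with $m^{K-1}$ reads. Its error is $\exp(-c\,m^{K-1}\mathrm{SNR})$. Labels are only one thing that could be stored. One could keep parities of labels, sketches of the data, or corrections for unlucky nodes. One could also store less and read more. *Is a seed the shortest useful summary, and what happens with a shorter one?*

**Our contributions.** Let $\lambda$ be the entrywise signal-to-noise ratio, let $e^{-\tau}$ be the target error, and put $m=(\tau/\lambda)^{1/(K-1)}$.

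1. We find a sharp storage threshold $s_*=\kappa(\mathcal C)\,m/\log 2$ for two-step procedures, with a variational formula for $\kappa(\mathcal C)$. When $\kappa>0$, the reading cost jumps by a factor of order $m/\tau$ at $s_*$. The lower bound allows the summary to be any function of the data and the true labels.
2. We reach the threshold with *soft seeds*, which are shorter than correctly labelled seeds by a constant factor.
3. For cores without lower-order effects, we show that every fully adaptive procedure with $s$ stored bits and $q$ reads satisfies $(s+1)q\ge\lambda^{-K/(K-1)+o(1)}$.

| Stored bits $s$ | Optimal reads per node | Attained by |
|---|---|---|
| $C\le s\le(1-\varepsilon)s_*$ | $\Theta(m/\lambda)$ | rebuilding a seed at every query |
| $(1+\varepsilon)s_*\le s=\mathcal O(m)$ | $\Theta(\tau/\lambda)$ | soft seeds |

Table 1: The trade-off for two-step procedures when $\kappa>0$.

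**Related work.** Three lines of work are relevant. The first is multiway clustering [1–3]. The closest result is Hu's sufficient condition on the seed size. We know of no earlier lower bound on the size of a summary in this model.

The second line concerns clustering oracles for bounded-degree graphs [4–6]. Those oracles trade space for query time smoothly, with a product close to $n$. Our threshold behaves differently. Adaptivity is a recognized difficulty for entry-query lower bounds. For estimating Max-Cut, He [7] proves a tight non-adaptive bound and a weaker, cubic, adaptive one.

The third line is inference from short messages. Hidden matching problems [8, 9] limit what a message reveals about products of labels. The factor $2\log2$ in our binary example also appears in distributed correlation estimation [10]. Our proofs use the Lipschitz property of Gaussian smoothing [11], the mean-field view of large deviations [12], and the $\chi^2$ method [13]. We remove stored advice by solving many instances, a device from non-uniform cryptography [14].

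**Notation.** Logarithms are natural and $d=K-1$. We write $\boldsymbol u$ for the uniform distribution on $[r]$ and $\Phi$ for the standard normal distribution function. The mode-$l$ product and unfolding are $\times_l$ and $\mathrm{Mat}_l$. Unless indicated, constants $c,C$ depend only on the core.

## 2. Clustering Oracles under the Tensor Block Model

Fix $K\ge3$, $r\ge2$, and a core $\mathcal C\in\mathbb R^{r\times\cdots\times r}$ whose $r$ slices on each mode are distinct. We observe

$$\mathcal Y(i_1,\dots,i_K)=\sqrt\lambda\,\mathcal C(z_1(i_1),\dots,z_K(i_K))+\mathcal E(i_1,\dots,i_K),\qquad i_k\in[n].$$

The labels are uniform on $[r]$, the noise entries are standard normal, and all are independent. The core and $\lambda$ are known. The SNR of [3] is a constant multiple of $\lambda$. A *node* is a pair $v=(k,i)$, and its *slice* consists of the entries with $i_k=i$.

### 2.1. Oracles

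An *$(s,q)$-oracle* has two parts. The encoder maps $(\mathcal Y,z)$ to a string of $s$ bits. The decoder receives the string and a node, reads at most $q$ entries of $\mathcal Y$, and outputs a label. It retains nothing between queries. Computation and shared randomness are free.

The oracle is *$\tau$-accurate* if, with probability tending to one, it misclassifies at most a fraction $e^{-\tau}$ of the nodes on every mode. Exact recovery corresponds to $\tau=\log(2n)$.

A *two-step* decoder first reads entries outside the slice of the queried node, with unrestricted adaptivity. It then chooses and reads one batch of entries inside the slice. This class contains LS-TBM and every non-adaptive decoder.

### 2.2. Soft seeds

For communities $a\ne b$ on mode $k$, let $\mathcal D_{kab}$ be the difference of the corresponding slices of $\mathcal C$. Call the pair *hidden* if every fiber of $\mathcal D_{kab}$ sums to zero. Such a pair cannot be distinguished after averaging over any other mode.

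A *soft seed* assigns to each mode $l$ a finite list of weights $w_{lj}>0$ and probability vectors $\boldsymbol p_{lj}$ on $[r]$. Each item represents a group of $w_{lj}m$ nodes with community proportions $\boldsymbol p_{lj}$. Define

$$\mathrm{cost}=\sum_{l,j}w_{lj}\,\mathrm{KL}(\boldsymbol p_{lj}\|\boldsymbol u),\qquad
\mathrm{sep}_{kab}=\sum_{(j_l)_{l\ne k}}\Big(\prod_{l\ne k}w_{lj_l}\Big)\big(\mathcal D_{kab}\times_{l\ne k}\boldsymbol p_{lj_l}^T\big)^2,$$

$$\kappa=\kappa(\mathcal C)=\inf\{\mathrm{cost}:\ \mathrm{sep}_{kab}\ge8\text{ for every hidden pair}\}.\tag{1}$$

Multiplying all weights by $t$ multiplies the cost by $t$ and each separation by $t^d$. An ordinary seed is the case where every $\boldsymbol p_{lj}$ is a point mass, so $\kappa<\infty$. For a hidden pair we may replace each $\boldsymbol p$ by $\boldsymbol p-\boldsymbol u$, and Pinsker's inequality gives $\mathrm{sep}_{kab}\le\|\mathcal D_{kab}\|_F^2(2\,\mathrm{cost})^d$. Thus $\kappa>0$ exactly when some pair is hidden.

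---

**Algorithm 1** Multiway clustering with a soft seed

**Sub-algorithm 1: Encoding**

**Input:** Labels $z$, a soft seed, and a block length $N$ such that every $N\boldsymbol p_{lj}$ is integral.

1. For each $(l,j)$, put $b=\lceil w_{lj}m/N\rceil$ and $\beta=(N+1)^{-r}e^{-N\,\mathrm{KL}(\boldsymbol p_{lj}\|\boldsymbol u)}$. Reserve $\lceil2b/\beta\rceil$ blocks of $N$ nodes on mode $l$. All blocks are disjoint and fixed in advance.
2. Store a set of $b$ reserved blocks whose community proportions are exactly $\boldsymbol p_{lj}$. Call their union $G_{lj}$.
3. For each mode and community, store the index of one representative among the first $\lceil m\rceil$ nodes.

**Sub-algorithm 2: Decoding**

**Input:** The stored string, a node $v$ on mode $k$, and a large constant $A$.

4. Average the slice of $v$ over each product $\prod_{l\ne k}G_{lj_l}$. Compare each hidden pair by the likelihood ratio test based on these averages.
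5. For each other pair, choose a fiber of $\mathcal D_{kab}$ with nonzero sum. Using the representatives, average the first $\lceil A\tau/\lambda\rceil$ entries of a matching fiber in the slice of $v$. Choose the community whose fiber mean is closer.

**Output:** The community that wins all its comparisons, or any label if none does.

---

**Remark 1** (Complexity). The encoder looks at only $\mathcal O(m)$ labels, so it can be viewed as compressing an ordinary seed. It stores no individual label within a group. Line 4 is the seeded clustering step of [3], with groups in place of seed communities and with distances weighted by group size.

## 3. Theoretical Guarantees

**Assumption 1.** As $n\to\infty$, we have $\tau\to\infty$, $\lambda\le\tau^{-(K-2)}$, and $n\lambda^2\ge e^{(1-o(1))\tau}$.

The second condition says that $m\ge\tau$. The third keeps the number of tolerated errors from being much smaller than the resources of the oracle. Throughout, $s_*=\kappa m/\log2$.

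### 3.1. Accuracy with and without a seed

**Theorem 3.1** (Upper bounds). *Suppose that Assumption 1 holds, and fix $\varepsilon>0$.*

*(a) With suitable inputs, Algorithm 1 is $\tau$-accurate with $q=\mathcal O_\varepsilon(\tau/\lambda)$. It stores at most $(1+\varepsilon)s_*$ bits if some pair is hidden, and $\mathcal O(\log m)$ bits otherwise.*

*(b) There is a $\tau$-accurate two-step oracle with $s=\mathcal O(1)$ and $q=\mathcal O(m/\lambda)$.*

A seed of size $m$ is therefore needed only for hidden pairs. Part (b) uses exhaustive search, and its guarantee concerns reads only.

### 3.2. The storage threshold

**Theorem 3.2** (Lower bounds). *Suppose that Assumption 1 holds and some pair is hidden. Fix $\varepsilon\in(0,1)$. For large $n$, every $\tau$-accurate two-step oracle satisfies the following.*

*(a) If $s\le(1-\varepsilon)s_*$, then $q\ge c\,\varepsilon^3m/\lambda$.*

*(b) If $s=\mathcal O(m)$, then $q\ge c\,\tau/\lambda$.*

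Together, the two theorems prove Table 1. Taking $\tau=\log(2n)$ gives the next result.

**Corollary 1** (Exact recovery). *Suppose that some pair is hidden and $n^{-o(1)}\le\lambda\le(\log 2n)^{-(K-2)}$. The storage threshold for exact recovery by two-step oracles is*

$$s_*=(1+o(1))\,\frac{\kappa(\mathcal C)}{\log2}\Big(\frac{\log n}{\lambda}\Big)^{1/(K-1)}.$$

*The optimal number of reads has order $\log n/\lambda$ at $(1+\varepsilon)s_*$ bits, and order $s_*/\lambda$ at $(1-\varepsilon)s_*$ bits.*

**Remark 2** (Correct labels are suboptimal). Take any feasible ordinary seed. Replace each point mass $\boldsymbol p$ by $\boldsymbol p_\eta=(1-\eta)\boldsymbol p+\eta\boldsymbol u$, and multiply each weight by $(1-\eta)^{-2}$. The separations of hidden pairs do not change. The cost is multiplied by

$$\frac{\mathrm{KL}(\boldsymbol p_\eta\|\boldsymbol u)}{(1-\eta)^2\log r}=1-\Theta\big(\eta\log(1/\eta)\big).$$

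For small $\eta$ this factor is less than one, and it does not depend on the seed. Restricting (1) to ordinary seeds therefore gives a strictly larger value whenever $\kappa>0$.

### 3.3. Fully adaptive decoders

We now let every read depend on all earlier reads. Assumption 1 is not needed.

**Theorem 3.3** (Product bound). *Suppose that all fibers of $\mathcal C$ have the same mean, and fix $\gamma>0$. There are $c,C>0$, depending on $\mathcal C$ and $\gamma$, with the following property. Let $\lambda\le c$ and $s+1\le cn$. Every $(s,q)$-oracle that labels a uniformly random mode-1 node correctly with probability at least $1/r+\gamma$ satisfies*

$$(s+1)\,q\ \ge\ \lambda^{-K/(K-1)}\exp\big(-C\sqrt{\log(1/\lambda)}\big).$$

If $n\ge\lambda^{-3}$ and $\tau\to\infty$ slowly, both oracles of Theorem 3.1 match this bound up to a factor $\lambda^{o(1)}$. So adaptivity changes neither the exponent of the storage needed for fast queries, nor the exponent of the reads needed without a seed.

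## 4. Worked Examples

We evaluate (1) exactly for two cores. All pairs are hidden in both.

### 4.1. Two communities

Let the labels be $\pm1$ and let $\mathcal C(a_1,\dots,a_K)=\prod_ka_k$. Let $\rho_{lj}$ be the mean of $\boldsymbol p_{lj}$ and put $Q_l=\sum_jw_{lj}\rho_{lj}^2$. The constraints read $\prod_{l\ne k}Q_l\ge2$ for each $k$, so the least value of $\sum_lQ_l$ is $K2^{1/d}$. Also $\mathrm{KL}\ge\rho^2/2$, with asymptotic equality as $\rho\to0$. Hence

$$s_*=\frac K{2\log2}\Big(\frac{2\tau}\lambda\Big)^{1/(K-1)}.$$

The best ordinary seed is longer by a factor $2\log2\approx1.39$. Consider $K=3$ and $\lambda=\log^{-3}n$, one of the signal levels simulated in [3]. The exact recovery threshold is about $3.06\log^2n$ bits, and the reading cost jumps there from order $\log^4n$ to order $\log^5n$.

### 4.2. Three communities

Let $\mathcal C=\mathbb 1\{\sum_ka_k\equiv0\bmod3\}$ and put $Q_l=\frac32\sum_jw_{lj}\|\boldsymbol p_{lj}-\boldsymbol u\|_2^2$. Fourier expansion shows that the three separations on mode $k$ have average $\frac23\prod_{l\ne k}Q_l$. They are equal when the soft seed is invariant under cyclic shifts.

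The critical point of the mean-field Potts model [15] gives $\mathrm{KL}(\boldsymbol p\|\boldsymbol u)\ge2\log2\,\|\boldsymbol p-\boldsymbol u\|_2^2$, with equality at $(\frac23,\frac16,\frac16)$. Therefore

$$s_*=\tfrac43K\,(12\tau/\lambda)^{1/(K-1)}.$$

An ordinary seed has $\log_23$ in place of $4/3$. Here an optimal seed *mislabels one third of its nodes*.

## 5. Conclusion

For two-step procedures and cores with a hidden pair, a seed has the right order of length but the wrong constant. Soft seeds give the right constant, and any shorter summary loses the entire order-of-magnitude benefit.

Two questions remain open. For fully adaptive decoders we determine the exponents at both ends of the trade-off, but we do not prove the jump between them. We also do not determine the reading cost below the threshold when the decoder must run in polynomial time.

# Appendix

# A. Proofs

We write "w.h.p." for "with probability tending to one". For a core slice or slice difference $\mathcal D$ on mode $k$, let $\mathcal D[z]$ be the order-$d$ tensor with entries $\mathcal D\big((z_l(i_l))_{l\ne k}\big)$.

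## A.1. Proof of Theorem 3.1

Assumption 1 gives $m\to\infty$ and $n\gg\tau/\lambda\ge m$. So there are enough nodes for the constructions below.

*Proof of (a).* If no pair is hidden, use the empty soft seed. Otherwise, scaling and continuity give a soft seed with rational proportions, cost at most $(1+\varepsilon/2)\kappa$, and all hidden separations at least $8(1+\eta)$ for some $\eta\in(0,1)$.

By the standard bound for type classes, a block has proportions $\boldsymbol p_{lj}$ with probability at least $\beta$. Hence Lines 2 and 3 succeed w.h.p. The choice in Line 2 takes at most

$$\log\binom{\lceil2b/\beta\rceil}{b}\le b\log(3e/\beta)$$

nats. The total length is therefore $m\big(\mathrm{cost}+\mathcal O(\log N/N)\big)+\mathcal O(\log m)$ nats. For a large fixed $N$, this gives the claimed storage.

Condition on the labels. If $v$ has label $a$, the averages in Line 4 are independent Gaussians. Their means are $\sqrt\lambda\,\mathcal C_a\times_{l\ne k}\boldsymbol p_{lj_l}^T$, where $\mathcal C_a$ is slice $a$ of the core, and their variances are $\prod_{l\ne k}|G_{lj_l}|^{-1}$. So $a$ loses a hidden comparison with probability at most

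$$\exp(-\lambda m^d\,\mathrm{sep}_{kab}/8)\le e^{-(1+\eta)\tau}.$$

In Line 5, the label frequencies along the fiber are $\boldsymbol u+o(1)$ w.h.p., and the two fiber means differ by at least $c\sqrt\lambda$. For large $A$, that comparison fails with probability at most $e^{-2\tau}$.

Thus the conditional expected error fraction is w.h.p. at most $re^{-(1+\eta)\tau}$. Markov's inequality gives $\tau$-accuracy. The number of reads is $\mathcal O(m^d)=\mathcal O(\tau/\lambda)$. $\square$

*Proof of (b).* We first record the effect of one seeded step. Consider $N$ nodes per mode, with at least $N/(2r)$ in each community. Suppose that estimates $\tilde z$ are wrong on at most $\eta N$ of them per mode. Classify a new node by the template $\sqrt\lambda\,\mathcal C_a[\tilde z]$ nearest to its $N^d$ connections with these nodes.

The true templates are at least $c_0\sqrt{\lambda N^d}$ apart. Each estimated template is within $C\sqrt{\eta\lambda N^d}$ of the true one. Fix $\eta\le1/2$ with $C\sqrt\eta\le c_0/8$. The true mean is then at distance at least $\frac14c_0\sqrt{\lambda N^d}$ from each relevant bisector, on the correct side. If the noise in these connections is independent of $\tilde z$, the error probability is at most

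$$r\exp(-c\lambda N^d).\tag{2}$$

The decoder has three stages, with a large constant $A$. All node sets below are balanced w.h.p.

*Stage 1.* On a fixed cube of side $N_0=\lceil A\lambda^{-1/d}\rceil$, find the least-squares labelling. Fix a small $\xi>0$. A labelling whose mean tensor is at squared distance at least $\xi\lambda N_0^K$ from the truth fits as well as the truth with probability at most $e^{-\xi A^dN_0/8}$. For large $A$, a union bound over the $r^{KN_0}$ labellings excludes all such labellings w.h.p.

On each mode, call $b$ a *partner* of $a$ if at least $\eta N_0/r^2$ nodes have true label $a$ and estimated label $b$. Every $a$ has a partner. If $\xi$ is small enough, then $\mathcal C(a_1,\dots,a_K)=\mathcal C(b_1,\dots,b_K)$ whenever each $b_k$ is a partner of $a_k$.

Since the slices are distinct, two labels cannot share a partner. The partners therefore define a permutation on each mode. The encoder stores these $K$ permutations in $\mathcal O(1)$ bits. After undoing them, at most $\eta N_0$ labels per mode are wrong.

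*Stage 2.* Use this seed to classify $N_1=\lceil Am\rceil$ new nodes per mode. By (2), each is wrong with probability at most $\eta/2$, and these events are conditionally independent. So w.h.p. at most $\eta N_1$ are wrong per mode.

*Stage 3.* Use the larger seed to classify the queried node. By (2), the error probability is at most $re^{-2\tau}$.

Prepare two disjoint node pools for Stages 1 and 2, and let each query use a pool that does not contain it. The decoder is then two-step, and Markov's inequality gives $\tau$-accuracy. It reads $N_0^K+KN_1N_0^d+N_1^d=\mathcal O(m/\lambda)$ entries. $\square$

## A.2. Proof of Theorem 3.2

The idea is that the gradient of a smoothed, accurate decoder must align with $\mathcal D_{kab}[z]$. Few reads carry little information about $z$, so the alignment must come from the stored string. Lemma 3 gives its price. The three lemmas used here are in Section A.3.

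Replace $\tau$ by $\min\{\tau,\log(n\lambda^2)-2\log\tau\}$. This changes $\tau$ and $m$ by factors $1-o(1)$, and lets us assume $n\lambda^2\ge\tau^2e^\tau$. We may also assume $q\le m/\lambda$, since otherwise both claims hold.

**Step 1: fixing the string.** Fix the shared randomness so that the accuracy event has probability at least $1/2$. For some fixed string, the resulting deterministic decoder is accurate with probability at least $2^{-s-1}$. We use this decoder from now on.

Let $\pi_v$ be its conditional probability of error at $v$, given all other labels and all entries outside the slice of $v$. This quantity depends only on the first-step reads and on the labels of the other modes.

Since $\tau/\lambda=m^d\ge m^2$, the bound in Lemma 1 is at most $e^{-\tau m/16}=o(2^{-s})$. Hence, with probability at least $2^{-s-2}$, at least half the nodes on every mode have $\pi_v\le16e^{-\tau}$. By averaging, there are fixed nodes $v_1,\dots,v_K$, one per mode, such that

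$$\mathbb P(G)\ge2^{-s-K-2},\qquad G=\{\pi_{v_k}\le16e^{-\tau}\text{ for all }k\}.\tag{3}$$

On $G$, the decoder errs with probability at most $16re^{-\tau}$ under each possible label of $v_k$. Two labels give Gaussian means at distance at most $C\sqrt{\lambda q}$ on the batch. Thus $\Phi(-C\sqrt{\lambda q})\le16re^{-\tau}$, which proves (b).

**Step 2: extracting aligned tensors.** Put $\delta=\varepsilon/4$. For each hidden pair $j=(k,a,b)$, run the first step for $v_k$. Let $R$ be the batch it selects. Let $B\subset\mathbb R^R$ be the set of batch values on which the decoder outputs $a$. With $W'$ standard normal, define

$$g_j(y)=\sqrt{1-\delta}\ \Phi^{-1}\Big(\mathbb P\big(y+\sqrt{1-\delta}\,W'\in B\big)\Big).$$

If $B$ or its complement is null, put $g_j=0$. This does not happen on $G$. By Lemma 2, $\|\nabla g_j\|_2\le1$.

Let $X_a,X_b$ be the restrictions to $R$ of $\sqrt\lambda\,\mathcal C_a[z]$ and $\sqrt\lambda\,\mathcal C_b[z]$. Independently for each $j$, draw $\theta_j$ uniformly from $[0,1]$ and a fresh standard normal $W_j$. Set

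$$y_j(\theta)=\theta X_a+(1-\theta)X_b+\sqrt\delta\,W_j,\qquad \mathcal F_j=\nabla g_j\big(y_j(\theta_j)\big),$$

and extend $\mathcal F_j$ by zero outside $R$.

Condition on the labels and first-step reads, and suppose that $G$ holds. Put $\zeta=-\Phi^{-1}(64re^{-\tau})=(1+o(1))\sqrt{2\tau}$. By two applications of Markov's inequality, with probability at least $1/2$ over $W_j$,

$$g_j(y_j(1))\ge\sqrt{1-\delta}\,\zeta\quad\text{and}\quad g_j(y_j(0))\le-\sqrt{1-\delta}\,\zeta.$$

In that case

$$\int_0^1\big\langle\nabla g_j(y_j(\theta)),\mathcal D_j[z]\big\rangle\,d\theta\ \ge\ \frac{2\sqrt{1-\delta}\,\zeta}{\sqrt\lambda}=(1+o(1))\sqrt{8(1-\delta)m^d}.$$

The integrand is at most $C\sqrt q\le C\sqrt{m\cdot m^d}$. It therefore exceeds $\sqrt{8(1-2\delta)m^d}$ on a set of $\theta$ of measure at least $c\delta/\sqrt m$. Let

$$E=\Big\{\langle\mathcal F_j,\mathcal D_j[z]\rangle\ge\sqrt{8(1-2\delta)m^d}\ \text{ for every hidden pair } j\Big\}.$$

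By (3) and conditional independence over the finitely many hidden pairs,

$$\mathbb P(E)\ge2^{-s}m^{-\mathcal O(1)}.\tag{4}$$

**Step 3: removing the signal.** The tensors $\mathcal F_j$ are functions of the first-step reads and the vectors $y_j(\theta_j)$. Given $z$ and the $\theta_j$, these form a sequence of at most $Cq$ Gaussian observations, counting a repeated entry once. Each has conditional mean at most $C\sqrt\lambda$ in absolute value and variance at least $\delta$.

Let $\mathbb Q$ be the law of the same experiment with all these means set to zero. Iterating the Gaussian moment generating function gives, for $\alpha>1$,

$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^\alpha\le\exp\big(C\alpha(\alpha-1)\lambda q/\delta\big).$$

Hölder's inequality with $\alpha=1/\delta$ then yields

$$\mathbb P(E)\le\mathbb Q(E)^{1-\delta}\exp(C\lambda q/\delta^2).$$

Under $\mathbb Q$, the $\mathcal F_j$ are independent of $z$. Lemma 3, applied with $(1-2\delta)^{1/d}m$ in place of $m$, gives $\mathbb Q(E)\le\exp\big(-(1-2\delta-o(1))\kappa m\big)$. Combining these bounds with (4),

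$$s\log2+C\lambda q/\delta^2\ \ge\ (1-3\delta-o(1))\,\kappa m.$$

Since $s\log2\le(1-4\delta+o(1))\kappa m$, we obtain $\lambda q\ge c\delta^3m$. This proves (a). $\square$

## A.3. Useful lemmas for the proof of Theorem 3.2

**Lemma 1** (Few errors imply small conditional errors). *Fix a deterministic two-step decoder with a fixed string, and fix a mode. Put $t=\lfloor n/(4q+4)\rfloor$. Let $B$ be the event that at most $ne^{-\tau}$ nodes on this mode are misclassified, while more than $n/2$ have $\pi_v>16e^{-\tau}$. Then $\mathbb P(B)\le\exp(-te^{-\tau})$.*

*Proof.* Query independent uniform nodes $v_1,\dots,v_t$ on this mode, and let $e_j$ indicate an error at $v_j$. Let $I_j$ indicate that $v_j$ is *fresh*: it was not queried earlier, and no earlier query read an entry in its slice.

Condition on the labels of the other modes, the earlier queried nodes with their labels and reads, the identity of $v_j$, and its first-step reads. If $v_j$ is fresh, its label and slice noise retain their prior law. So $e_j$ is Bernoulli with mean $\pi_{v_j}$. Since $e^{\pi/2}(1-\pi+\pi/e)\le1$,

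$$\mathbb E\exp\Big(\sum_{j\le t}I_j(\pi_{v_j}/2-e_j)\Big)\le1.$$

Now fix data in $B$ and average over the queried nodes. At any time, at most $n/4$ nodes are not fresh. So each $v_j$ is fresh and has $\pi_{v_j}>16e^{-\tau}$ with probability at least $1/4$. The exponent thus has mean at least $t(2e^{-\tau}-e^{-\tau})$. Jensen's inequality gives $\mathbb P(B)\exp(te^{-\tau})\le1$. $\square$

**Lemma 2** (Gaussian smoothing [11]). *Let $W$ be standard normal, and suppose that neither $B$ nor its complement is null. Then $y\mapsto\sigma\Phi^{-1}(\mathbb P(y+\sigma W\in B))$ is smooth and 1-Lipschitz.*

*Proof.* Let $p(y)$ denote the probability. Its derivative in a unit direction $e$ is $\sigma^{-1}\mathbb E[\langle e,W\rangle\mathbb 1\{y+\sigma W\in B\}]$. Among events of probability $p$, a half-space maximizes this expression, with value $\sigma^{-1}\Phi'(\Phi^{-1}(p))$. Apply the chain rule. $\square$

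**Lemma 3** (The price of alignment). *As $m\to\infty$, uniformly in $n$ and in deterministic tensors with $\|\mathcal F_j\|_F\le1$,*

$$\mathbb P\Big(\langle\mathcal F_j,\mathcal D_j[z]\rangle\ge\sqrt{8m^d}\ \text{ for every hidden pair } j\Big)\le e^{-(\kappa-o(1))m}.$$

*Proof.* Call the event $A$. We may assume $\mathbb P(A)\ge e^{-\kappa m}$. Fix a small $\eta>0$; the constants $C$ below do not depend on it. Let $\boldsymbol Z_l\in\mathbb R^{n\times r}$ have rows $\boldsymbol e_{z_l(i)}-\boldsymbol u$. For a hidden pair, $\mathcal D_j[z]=\mathcal D_j\times_l\boldsymbol Z_l$, where the product runs over the modes of $\mathcal D_j$.

*Reduction to bounded rank.* Collect the left singular vectors of all the $\mathrm{Mat}_l(\mathcal F_j)$ whose singular values exceed $\eta$. Let $\boldsymbol U_l$ be an orthonormal basis of their span. It has at most $C/\eta^2$ columns. Put $\bar{\mathcal F}_j=\mathcal F_j\times_l\boldsymbol U_l\boldsymbol U_l^T$. By telescoping, $\mathcal F_j-\bar{\mathcal F}_j$ is a sum of $d$ tensors $\mathcal G$. Each has $\|\mathcal G\|_F\le1$ and $\|\mathrm{Mat}_l(\mathcal G)\|_{\rm op}\le\eta$ for some $l$.

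A column $\boldsymbol x$ of $\boldsymbol Z_l$ has i.i.d. centered bounded entries. For $p\ge2$, Khintchine's inequality and [16, Theorem 2.1] give

$$\|\langle\boldsymbol c,\boldsymbol x\rangle\|_{L^p}\le C\sqrt p\,\|\boldsymbol c\|_2,\qquad \big\|\,\|\boldsymbol M\boldsymbol x\|_2\big\|_{L^p}\le C\big(\|\boldsymbol M\|_F+\sqrt p\,\|\boldsymbol M\|_{\rm op}\big).$$

Expand $\mathcal D_j[z]$ into outer products of columns. Apply the first bound, with Minkowski's inequality, on the $d-1$ modes other than $l$. Then apply the second bound on mode $l$. This gives

$$\|\langle\mathcal G,\mathcal D_j[z]\rangle\|_{L^p}\le Cp^{(d-1)/2}(1+\eta\sqrt p).$$

Put $\boldsymbol G_l=\boldsymbol U_l^T\boldsymbol Z_l/\sqrt m$, take $p=(\kappa+1)m$, and use Markov's inequality. For large $m$, outside an event of probability $Ce^{-p}\le\mathbb P(A)/2$, we have for all $j$ and $l$

$$|\langle\mathcal F_j-\bar{\mathcal F}_j,\mathcal D_j[z]\rangle|\le C\eta m^{d/2},\qquad\|\boldsymbol G_l\|_F\le C.\tag{5}$$

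*Construction of a soft seed.* The quantity

$$m^{-d/2}\langle\bar{\mathcal F}_j,\mathcal D_j[z]\rangle=\langle\mathcal F_j\times_l\boldsymbol U_l^T,\ \mathcal D_j\times_l\boldsymbol G_l\rangle$$

is a $C$-Lipschitz function of $\boldsymbol G=(\boldsymbol G_l)$ on the bounded convex set in (5). Cover that set by $N_\eta$ closed convex subsets of diameter $\eta$, where $N_\eta$ depends only on $\eta$ and the core. There is then an event $A'\subset A$ with $\mathbb P(A')\ge\mathbb P(A)/(2N_\eta)$ on which (5) holds and $\boldsymbol G$ lies in one fixed subset.

Let $\boldsymbol p_{li}$ be the law of $z_l(i)$ given $A'$, and put $\bar{\boldsymbol Z}_l=\mathbb E[\boldsymbol Z_l\mid A']$. By convexity, $\mathbb E[\boldsymbol G\mid A']$ lies in the same subset. Hence

$$\|\mathcal D_j\times_l\bar{\boldsymbol Z}_l\|_F\ \ge\ \langle\bar{\mathcal F}_j,\mathcal D_j\times_l\bar{\boldsymbol Z}_l\rangle\ \ge\ (\sqrt8-C\eta)\,m^{d/2}.$$

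So the soft seed with one item $(1/m,\boldsymbol p_{li})$ per node has all hidden separations at least $8(1-C\eta)$. By scaling, its cost is at least $\kappa(1-C\eta)^{1/d}$.

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Therefore

$$\kappa(1-C\eta)^{1/d}\,m\ \le\ \sum_{l,i}\mathrm{KL}(\boldsymbol p_{li}\|\boldsymbol u)\ \le\ \log\frac1{\mathbb P(A')}\ \le\ \log\frac{2N_\eta}{\mathbb P(A)}.$$

Let $m\to\infty$ and then $\eta\to0$. $\square$

## A.4. Proof of Theorem 3.3

The usual $\chi^2$ calculation is obstructed because the positions read depend on the signal. We bound this dependence by the same $\chi^2$ quantity at a larger signal strength, and then iterate.

Subtract the common fiber mean from $\mathcal C$. Identify an entry $e$ with its $K$ nodes. Fix a set $J$ of $t$ nodes on mode 1. Let $\mathscr P(\Lambda)$ be the class of random signals

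$$X_e=\sqrt\Lambda\sum_jc_j\prod_{v\in e}\phi_{jv}(\omega_v)$$

with the following properties:

- $(c_j)$ is a finite probability vector, and $|\phi_{jv}|\le1$.
- The $\omega_v$ are independent and finitely valued.
- For $v\notin J$, $\mathbb E\phi_{jv}(\omega_v)=0$. For $v\in J$, $\omega_v$ is deterministic.

Since the fibers now sum to zero,

$$\mathcal C(z_1,\dots,z_K)=\sum_{\boldsymbol a}\mathcal C(\boldsymbol a)\prod_k\big(\mathbb 1\{z_k=a_k\}-1/r\big).$$

So, conditionally on the labels in $J$, our signal lies in $\mathscr P(\Lambda_0)$ with $\Lambda_0=\lambda(\sum_{\boldsymbol a}|\mathcal C(\boldsymbol a)|)^2$.

Consider a deterministic adaptive strategy that reads a set $R$ of at most $T$ entries. Let $\mathbb Q$ be the law of its transcript under pure noise. The likelihood ratio of a fixed signal $X$ is $L_X=\exp\sum_{e\in R}(X_eY_e-X_e^2/2)$. Define

$$\Psi(\Lambda)=\sup\ \log\mathbb E_{\mathbb Q}(\mathbb E_XL_X)^2,$$

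where the supremum is over such strategies and over $\mathscr P(\Lambda)$. For an independent copy $X'$ of $X$,

$$\mathbb E_{\mathbb Q}(\mathbb E_XL_X)^2=\mathbb E_{\mathbb Q}\mathbb E_{X,X'}\Big[L_{X+X'}\exp\sum_{e\in R}X_eX'_e\Big].\tag{6}$$

In particular, $\Psi(\Lambda)\le\Lambda T$.

**Lemma 4** (Recursion). *Let $M\ge1$, $t\le M$ and $T\le M^K$. Put $\beta=1/(4eM^{K-1})$. If $2\Lambda\le\beta$, then*

$$\Psi(\Lambda)\le\frac\Lambda\beta\big(\Psi(4\Lambda)+1\big).$$

*Proof.* By convexity, (6) is at most its largest value over $j,j'$ when $X_eX'_e$ in the exponent is replaced by $\Lambda\prod_{v\in e}\phi_{jv}(\omega_v)\phi_{j'v}(\omega'_v)$. Fix such $j,j'$.

For $v\notin J$, draw conditionally independent signs $w_v$ with

$$\mathbb E[w_v\mid\omega,\omega']=\phi_{jv}(\omega_v)\,\phi_{j'v}(\omega'_v).$$

For $v\in J$, let $w_v$ equal this deterministic product.

For $v\notin J$, centering gives $\mathbb E[w_v\mid\omega_v]=\mathbb E[w_v\mid\omega'_v]=0$. Thus $w_v$ is uniform, and it is independent of each of $\omega_v$ and $\omega'_v$ separately. Given $w$, the pairs $(\omega_v,\omega'_v)$ remain independent over $v$ and keep their marginals. So the conditional law of $X+X'$ lies in $\mathscr P(4\Lambda)$.

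Let $L_w=\mathbb E[L_{X+X'}\mid w]$ and $Z=\sum_{e\in R}\prod_{v\in e}w_v$. Take expectations over the $\mathbb Q$-transcript and the independent vector $w$. Conditional Jensen bounds (6) by $\mathbb E[L_we^{\Lambda Z}]$. Since $L_w$ is a probability density, Jensen's inequality and Cauchy–Schwarz give

$$\mathbb E[L_we^{\Lambda Z}]\le\big(\mathbb E[L_we^{\beta Z/2}]\big)^{2\Lambda/\beta}\le\big(e^{\Psi(4\Lambda)}\,\mathbb Ee^{\beta Z}\big)^{\Lambda/\beta}.$$

In the last expectation, $R$ is independent of $w$, so fix $R$. The entries avoiding $J$ contribute a polynomial of degree $K$ with second moment at most $M^K$. The other entries contribute a polynomial of degree $K-1$ with second moment at most $tT\le M^{K+1}$.

A degree-$k$ polynomial $f$ in uniform signs satisfies $\|f\|_p\le(p-1)^{k/2}\|f\|_2$ for $p\ge2$ [17, Theorem 9.21]. Hence, for integers $1\le p\le M$, using $K\ge3$,

$$\|Z\|_p\le(pM)^{K/2}+p^{(K-1)/2}M^{(K+1)/2}\le2pM^{K-1}.$$

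The final bound also holds for $p>M$, because $|Z|\le M^K$. Therefore $\mathbb Ee^{\beta Z}\le\sum_{p\ge0}(2e\beta M^{K-1})^p=2$, which proves the lemma. $\square$

*Iterating the recursion.* Put $N=\lceil\sqrt{\log_4(1/\Lambda_0)}\rceil+1$, and define $M$ by $4e\Lambda_0M^{K-1}=4^{-2N}$. For small $\lambda$,

$$M=\lambda^{-1/(K-1)}e^{-\mathcal O(\sqrt{\log(1/\lambda)})},\qquad1\le M\le1/\Lambda_0.$$

Suppose that $t\le M$ and $T\le M^K$. Apply Lemma 4 at $\Lambda=4^i\Lambda_0$ for $0\le i<N$. Each factor $\Lambda/\beta$ is at most $4^{-N}$. At the end, use $\Psi(4^N\Lambda_0)\le4^N\Lambda_0M^K\le M$. We obtain

$$\Psi(\Lambda_0)\le\sum_{i\ge1}4^{-Ni}+4^{-N^2}M<1.\tag{7}$$

*Applying the bound to an oracle.* Fix the shared randomness so that the accuracy is still at least $1/r+\gamma$. Put

$$t=\big\lceil4\gamma^{-2}\big(2s\log2+2\log(2/\gamma)+1\big)\big\rceil.$$

Then $t\le C(s+1)\le n$. By averaging, some fixed set $J$ of $t$ nodes has expected accuracy at least $1/r+\gamma$.

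With probability at least $\gamma/2$, the oracle is correct on a fraction at least $1/r+\gamma/2$ of $J$. For some fixed string, the decoder achieves this fraction with probability at least $2^{-s}\gamma/2$. Running this decoder on all of $J$ is an adaptive strategy with $T=tq$.

Under pure noise, its outputs are independent of the labels in $J$. By Hoeffding's inequality, the same event then has probability at most $e^{-\gamma^2t/2}$. Cauchy–Schwarz, applied jointly to the transcript and the labels in $J$, gives

$$2^{-s}\gamma/2\le\exp\big(\Psi(\Lambda_0)/2-\gamma^2t/4\big).$$

By the choice of $t$, it follows that $\Psi(\Lambda_0)\ge1+\gamma^2t/4$.

By (7), either $tq>M^K$ or $t>M$. The bound $\Psi(\Lambda_0)\le\Lambda_0tq$ also gives $q\ge\gamma^2/(4\Lambda_0)\ge\gamma^2M^{K-1}$. In both cases $tq\ge\gamma^2M^K$. Since $t\le C(s+1)$, the theorem follows. $\square$
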